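# When do Numbers Matter Only Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis of a belief network usually examines one parameter, or a few, at a time, although many parameters may be wrong at once. We ask how much such an analysis can miss. Suppose that $n$ parameters of binary variables have their log-odds changed by $\delta_1,\dots,\delta_n$, and that no set of at most $k$ of these changes has any effect on a query. How large can the effect of all $n$ be, over all networks and queries? We show that there is a sharp threshold at $k=\nu$, where $\nu=\sum_i\tanh(|\delta_i|/2)$. If $k$ is a fixed fraction below $\nu$, the log-odds of the query can move by an amount proportional to $\nu$. If $k$ is a fixed fraction above $\nu$, the movement is exponentially small in $\nu$. Explicit formulas give the largest change in log-odds within an additive $O(\log(k+1))$ below the threshold, and the largest change in probability within a factor $O(\sqrt n)$ above it. The largest change in log-odds is also the best worst-case error with which an exact $k$-way analysis can predict the joint effect in an arbitrary network.

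## 1 Introduction

Chan and Darwiche [4] proved that changing the log-odds of one network parameter by $\delta$ changes the log-odds of any query by at most $|\delta|$. They also described a tool which finds, one parameter at a time, the parameters that are relevant to a query. A knowledge engineer is naturally tempted to stop worrying about those that such a tool finds irrelevant. This is not always safe.

**Example 1.1** *Consider ten binary roots, each with prior $.5$. Let $y$ be the event that all ten agree. The evidence $\mathbf e$ is a sensor reading that occurs with probability $1$ if all roots agree, with probability $1/126$ if exactly five are true, and never otherwise. Whatever the value of a given root, all ten agree with probability $1/512$, and exactly five are true with probability $126/512$. Hence $Pr(y\mid\mathbf e)=.5$, and no change to a single prior alters this value. Yet if we double the odds of every root, the odds of the query become $1025/64$, and $Pr(y\mid\mathbf e)$ rises to $.94$.*

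One could respond by examining pairs of parameters, then triples, and so on. Each step is more expensive than the last, so we would like to know when to stop. If no $k$ parameters matter together, how much can $n$ of them matter?

We answer this question in the worst case over all networks and queries. We consider $n$ parameters of binary variables, whose log-odds change by amounts $\delta_1,\dots,\delta_n$. Our results are:

- Theorem 2.1, which shows that the largest effect hidden from a $k$-way analysis equals the optimal error of predicting from that analysis, and identifies both with a problem of polynomial approximation.

- Theorems 3.1 and 3.2, which give nearly matching upper and lower bounds on this effect for every $k<n$ and every choice of the $\delta_i$.

- Theorem 3.3, which shows that the effect goes from large to negligible as $k$ crosses $\nu=\sum_i\tanh(|\delta_i|/2)$, in a window of width $O(1+\nu^{1/3})$.

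Earlier work on simultaneous changes has taken two directions. The first bounds their effect. Repeated use of the result in [4] gives the bound $D=\sum_i|\delta_i|$, which can be refined when the changes lie in overlapping families [5, 6]. These bounds make no use of what a low-order analysis has found. The second computes the effect exactly, from multi-way sensitivity functions or higher derivatives [3, 7, 11]. Since this is costly, it is suggested in [6] that first derivatives be used to discard tables from consideration. Our results quantify the risk in screening of this kind, at every order. We are not aware of an earlier bound of this type.

The duality between polynomial approximation and distributions that agree on all small sets of coordinates is well known [2, 12]. What we need is the error of approximating an exponential on the Boolean cube in the *relative* sense. The closest result we know is due to Aggarwal and Alman [1], who show that approximating $\exp(s)$ on $[0,D]$ with constant absolute error requires degree about $1.12D$ for large $D$. Combined with Theorem 2.1, this shows that order about $1.12D$ suffices, but it gives no converse. The true threshold $\nu$ is always below $D/2$, and is much smaller when individual changes are large.

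Section 2 defines the problem and reduces it to approximation. Section 3 gives the bounds, and Section 4 discusses what they mean for the analysis of networks. Section 5 concludes. All proofs are given in full in Appendix A.

## 2 The limits of $k$-way analysis

As in [4], for a binary variable $X$ and parent instantiation $\mathbf u$, a meta parameter $\tau$ sets $\theta_{x|\mathbf u}=\tau$ and $\theta_{\bar x|\mathbf u}=1-\tau$. We consider meta parameters $\tau_1,\dots,\tau_n\in(0,1)$ for $n$ distinct pairs $(X,\mathbf u)$. Several may belong to one table, and the other variables may be multivalued.

The $i$th change raises the log-odds of $\tau_i$ by $\delta_i>0$. This loses no generality, since we can exchange $x$ and $\bar x$. Let $Pr_S$ be the distribution after the changes in $S\subseteq\{1,\dots,n\}$, and let $Pr'$ be the distribution after all of them. We consider a query with $0<Pr(y\mid\mathbf e)<1$, and write $\bar y$ for the complement of $y$. The odds of the query under $Pr$, $Pr_S$ and $Pr'$ are denoted by $O$, $O_S$ and $O'$. Throughout, $0\le k<n$.

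A *$k$-way analysis* reports $Pr_S(y,\mathbf e)$ and $Pr_S(\bar y,\mathbf e)$ for all $|S|\le k$. These probabilities are affine in each $\tau_i$ [3]. The report is therefore equivalent to knowing all their partial derivatives of order at most $k$ at the current parameter values.

We say that the parameters are *$k$-silent* if $O_S=O$ whenever $|S|\le k$. By the same affinity, no change of any size to at most $k$ of them can then move the query, as long as the evidence remains possible. The priors in Example 1.1 are $1$-silent. Our object of study is the *hidden effect*
$$H_k=\sup|\ln O'-\ln O|,$$
where $\delta_1,\dots,\delta_n$ are fixed and the supremum is over all networks, queries and $k$-silent parameters.

To remove the network from the problem, let $v\in\{0,1\}^n$ and define
$$\pi(v)=\prod_i\tau_i^{v_i}(1-\tau_i)^{1-v_i},\qquad g_S(v)=\exp\Big(\sum_{i\in S}\delta_iv_i\Big).$$
We write $g$ for $g_{\{1,\dots,n\}}$. For an event $A$, let $\mu_A(v)\ge0$ be $\pi(v)$ times the probability of $A$ when each $\tau_i$ is set to $v_i$. Affinity gives $Pr(A)=\sum_v\mu_A(v)$. The changes in $S$ affect only the factor $\pi(v)$, so
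$$Pr_S(A)=\frac1{Z_S}\sum_v\mu_A(v)\,g_S(v),\qquad Z_S=\prod_{i\in S}(1-\tau_i+\tau_ie^{\delta_i}).\tag{1}$$

The function $g_S$ is a polynomial in $v$ whose leading monomial is $\prod_{i\in S}v_i$. Hence the functions $g_S$ with $|S|\le k$ span the polynomials of degree at most $k$. This leads us to the relative approximation error
$$\epsilon_k=\min_{\deg p\le k}\ \max_{v\in\{0,1\}^n}\left|1-\frac{p(v)}{g(v)}\right|.$$

**Theorem 2.1** *We have $\tanh(H_k/2)=\epsilon_k$. Moreover:*

1. *For any values of the $\tau_i$, the hidden effect $H_k$ is attained by a network in which they are the priors of $n$ roots and $Pr(y\mid\mathbf e)=.5$.*

2. *There are weights $w_S$, depending only on $k$ and the $\tau_i$ and $\delta_i$, such that in every network, silent or not,*
$$\left|\ln O'-\ln\frac{\sum_{|S|\le k}w_S\,Pr_S(y,\mathbf e)}{\sum_{|S|\le k}w_S\,Pr_S(\bar y,\mathbf e)}\right|\le H_k.$$

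3. *No rule that predicts $\ln O'$ from the $\tau_i$, the $\delta_i$ and a $k$-way analysis has worst-case error below $H_k$.*

Exact silence is a special situation, but Parts 2 and 3 show that it is the hardest one. Every bound on $H_k$ is thus also a statement about arbitrary networks.

A change of $H$ in log-odds moves a probability by at most $\tanh(H/4)$. Together with Part 1, this shows that the largest hidden change in the *probability* of a query lies between $\epsilon_k/2$ and $\epsilon_k$.

## 3 The size of hidden effects

Define
$$\rho_i=\tanh(\delta_i/2),\qquad \nu=\sum_i\rho_i,$$
and the two functions
$$\beta_i(\lambda)=2\,\mathrm{artanh}\big(\rho_i\tanh(\lambda/2)\big),\qquad \gamma_i(\lambda)=\mathrm{arsinh}(\rho_i\sinh\lambda).$$
Both vanish at $0$ and have slope $\rho_i$ there. For $\lambda\ge0$, the first is concave and the second is convex. Our bounds are expressed through
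$$\Lambda_k=\sup_{\lambda\ge0}\Big[\sum_i\beta_i(\lambda)-k\lambda\Big],\qquad \Gamma_k=\sup_{\lambda\ge0}\Big[(k+1)\lambda-\sum_i\gamma_i(\lambda)\Big].$$
Each is a one-dimensional concave maximization. We have $\Lambda_k>0$ exactly when $k<\nu$, and $\Gamma_k>0$ exactly when $k+1>\nu$.

The first theorem is the informative one when $k$ is small.

**Theorem 3.1** *We have $H_0=\Lambda_0=\sum_i\delta_i$, and for $1\le k<n$,*
$$\Lambda_k\ \le\ H_k\ \le\ \Lambda_k+\ln\big(4\sqrt k\,(k+1)\big).$$

The case $k=0$ is the additive bound that follows from [4]. The theorem tells us how far this bound falls with each further order of analysis, with an error that does not depend on $n$ or on the $\delta_i$. Once $k$ reaches $\nu$, the hidden effect is at most logarithmic in $k$. The second theorem describes what happens from there on.

**Theorem 3.2** *For $0\le k<n$,*
$$\tanh(H_k/2)\le\exp(-\Gamma_k).$$
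*If $k+1\ge\nu$, then also*
$$\tanh(H_k/2)\ge\frac{\exp(-\Gamma_k)}{3\sqrt n}.$$
*For $k=n-1$ the upper bound is exact, and reads $\tanh(H_{n-1}/2)=\prod_i\tanh(\delta_i/2)$.*

For $n=1$ we recover the single-parameter bound of [4], together with its tightness. For larger $n$, the last statement says that parameters which matter only when *all* of them change matter very little. The extreme case is the parity of $n$ fair coins.

**Example 3.1** *Suppose that the odds of each of $100$ parameters are multiplied by $1.5$. Then $\rho_i=.2$ and $\nu=20$, and the additive bound allows the log-odds of a query to move by $40.5$.*

*Let $k=10$. Taking $\lambda=\ln6$ gives $\Lambda_{10}\ge100\ln(4/3)-10\ln6>10.85$. So there is a network in which no ten of the parameters have any effect on a query, while all hundred multiply its odds by more than $50{,}000$.*

*Now let $k=29$. Taking $\lambda=1$ gives $\Gamma_{29}>6.7$, and hence $H_{29}<.0025$. If no $29$ of the parameters have any effect on a query, then all hundred move its probability by less than $.001$, in every network.*

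The abrupt change in this example is general.

**Theorem 3.3** *Let $0\le k<n$ and $0<\alpha\le1$.*

1. *If $k\le(1-\alpha)\nu$, then $H_k\ge.9\,\alpha^{3/2}\nu$.*

2. *If $k+1\ge(1+\alpha)\nu$, then $\tanh(H_k/2)\le\exp(-.8\,\alpha^{3/2}\nu)$.*

Both bounds become strong once $\alpha$ is large compared with $\nu^{-2/3}$. The transition therefore takes place within $O(1+\nu^{1/3})$ of $k=\nu$.

Two special cases of the threshold can be anticipated from classical theory. For many tiny changes, $\nu$ approaches $D/2$, the value suggested by weighted approximation on an interval [13]. For equal changes, $k=\nu$ is the degree at which the largest zero of a Meixner polynomial asymptotically reaches $n$, and the exponents $1/3$ and $3/2$ are familiar from that setting [10]. Our proofs use neither theory. They treat unequal changes directly, by assigning to each parameter a pair of analytic functions on the unit disc.

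## 4 Changes that (don't) hide

We now ask what an engineer can conclude from an analysis of limited order.

First, the order that is needed depends on the sizes of the changes, and not on how many there are. A small change contributes about $\delta_i/2$ to $\nu$, and no change contributes more than $1$. Since $\gamma_i(\lambda)\le\rho_ie^\lambda/2$, choosing $e^\lambda=2(k+1)/\nu$ in Theorem 3.2 gives
$$\tanh(H_k/2)\le\Big(\frac{1.4\,\nu}{k+1}\Big)^{k+1}.$$
(The bound is trivial when this choice of $\lambda$ is negative.) A small total change can therefore be certified by a low-order analysis, even if it is spread over very many parameters.

Second, the certificate covers a whole region. Silence does not depend on the sizes or directions of the changes, and $\Gamma_k$ can only grow when some $\delta_i$ shrinks. If the parameters are $k$-silent, the upper bound of Theorem 3.2 thus holds for every joint change in which the $i$th log-odds moves by at most $\delta_i$, in either direction.

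Third, a one-way analysis certifies very little about a large total change. We have $\beta_i(\lambda)\ge2\rho_i(1-2e^{-\lambda})$. For $\nu\ge1/4$, taking $e^\lambda=4\nu$ gives
$$H_1\ge2\nu-1-\ln(4\nu).$$
When the individual changes are small, $2\nu$ is close to the additive bound $D$. Learning that every parameter is irrelevant on its own then improves that bound by only about $\ln D$.

Finally, hidden effects do not require a densely connected network. Suppose that the $\delta_i$ are equal and the $\tau_i$ are equal. The optimal witness in the proof of Theorem 2.1 can be averaged over permutations of the roots, so the query and the evidence need depend only on the number of true roots. A chain of partial sums computes this number. Hence $H_k$ is attained by a polytree in which each variable has at most two parents and at most $n+1$ values.

These are worst-case statements, and particular structures can do better. In a naive Bayes model with a binary class, the log-odds of the class is a sum with one term per parameter, so $1$-silent parameters have no joint effect at all. We also place no lower bound on $Pr(\mathbf e)$, which may be very small in the extremal networks.

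## 5 Conclusion

We asked how much parameters can matter together when they do not matter in small groups. The worst-case answer is governed by the single number $\nu=\sum_i\tanh(\delta_i/2)$. An analysis of order well below $\nu$ can miss a change in log-odds proportional to $\nu$. An exact analysis of order well above $\nu$ predicts the joint effect in every network, with exponentially small error. The bound of Chan and Darwiche is the case of order zero. We have not studied how errors in a $k$-way analysis propagate through the prediction, or how the threshold falls when the evidence is known to be probable.

## A Proofs

Let $r_i=e^{-\delta_i}$, so that $\rho_i=(1-r_i)/(1+r_i)$ and $1/g(v)=\prod_ir_i^{v_i}$. We write $[z^m]f$ for the $m$th Taylor coefficient of $f$ at $0$.

Call a nonzero function $\phi:\{0,1\}^n\to\mathbb R$ a *witness* if $\sum_v\phi(v)p(v)/g(v)=0$ for all $p$ of degree at most $k$. The number $\epsilon_k$ is the $\ell_\infty$ distance from the constant $1$ to the proper subspace of functions $p/g$. By the duality of $\ell_\infty$ and $\ell_1$,
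$$\epsilon_k=\max_{\phi\text{ a witness}}\frac{\sum_v\phi(v)}{\|\phi\|_1}.\tag{2}$$
Taking $p$ to be a small positive constant shows that $\epsilon_k<1$.

### Theorem 2.1

Put $h=\ln\big((1+\epsilon_k)/(1-\epsilon_k)\big)$. Write an optimal polynomial as $p=\sum_{|S|\le k}c_Sg_S$, and let $w_S=c_SZ_S/Z_{\{1,\dots,n\}}$. By (1) and $\mu_A\ge0$,
$$(1-\epsilon_k)Pr'(A)\le\sum_{|S|\le k}w_SPr_S(A)\le(1+\epsilon_k)Pr'(A)$$
for every event $A$. Applying this to $(y,\mathbf e)$ and $(\bar y,\mathbf e)$ proves Part 2 with $h$ in place of $H_k$. If the parameters are $k$-silent, the ratio in Part 2 equals $O$. Hence $H_k\le h$.

Conversely, let $\phi$ attain (2), and let $\psi=\phi/g$. Since $\sum_v\psi(v)=0$, its positive and negative parts $\psi_+$ and $\psi_-$ are both nonzero. Take $n$ roots with priors $\tau_i$, and two binary children $Y$ and $E$ of all the roots. Let $y$ hold exactly when $\psi(v)>0$. Let the evidence be $E=\textit{true}$, with $Pr(\mathbf e\mid v)=\eta|\psi(v)|/\pi(v)$ for a small $\eta>0$. Then
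$$Pr_S(y,\mathbf e)=\frac\eta{Z_S}\sum_v\psi_+(v)g_S(v),\qquad Pr_S(\bar y,\mathbf e)=\frac\eta{Z_S}\sum_v\psi_-(v)g_S(v).$$
These are equal for $|S|\le k$, because $\phi$ is a witness. So the parameters are $k$-silent and $O=1$, while
$$O'=\frac{\sum_v\phi_+(v)}{\sum_v\phi_-(v)}=e^h.$$
This proves $H_k=h$ and Part 1.

Exchanging $y$ and $\bar y$ in this network leaves the $k$-way analysis unchanged and replaces $\ln O'=h$ by $-h$. Any rule errs by at least $h$ on one of the two, which proves Part 3. $\square$

### Two lemmas used in all constructions

For an integer $N\ge1$ and $0<t<1$, define
$$L_{N,t}f=\sum_{m<N}(t^m-t^{2N-m})\,[z^m]f.$$

**Lemma A.1** *Let $P_t$ be the harmonic measure of the point $t$ on the unit circle, which is a probability measure. If $f$ is analytic on the closed unit disc, then*
$$L_{N,t}f=f(t)-t^N\int f(z)z^{-N}\,dP_t(z).$$

*Proof.* We have $\int z^j\,dP_t=t^{|j|}$ for every integer $j$. This gives the identity for $f=z^m$, and the general case follows by summing the Taylor series. $\square$

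**Lemma A.2** *Let $f_{i,0}$ and $f_{i,1}$ be analytic near $0$, with real coefficients, and put $f_v=\prod_if_{i,v_i}$.*

*(a) If $f_{i,1}(0)=r_if_{i,0}(0)$ for all $i$, then any fixed real linear combination of the $[z^m]f_v$ with $m\le k$ has the form $p(v)/g(v)$ with $\deg p\le k$.*

*(b) If $f_{i,0}(0)=-r_if_{i,1}(0)$ for all $i$, then any fixed real linear combination of the $[z^m]f_v$ with $m\le n-k-1$ is zero or a witness.*

*Proof.* Suppose that $f_{i,1}(0)=c_if_{i,0}(0)$ with $c_i\ne0$. Then
$$f_v=\prod_ic_i^{v_i}\cdot\prod_i\Big(f_{i,0}+v_i\big(f_{i,1}/c_i-f_{i,0}\big)\Big).$$
The multiplier of each $v_i$ vanishes at $z=0$. So $[z^m]f_v$ is $\prod_ic_i^{v_i}$ times a polynomial in $v$ of degree at most $m$. Taking $c_i=r_i$ gives (a).

Taking $c_i=-1/r_i$ shows that the combination in (b) is $(-1)^{\sum_iv_i}g(v)q(v)$ with $\deg q\le n-k-1$. If $\deg p\le k$, every monomial of $pq$ omits some variable. Hence $\sum_v(-1)^{\sum_iv_i}p(v)q(v)=0$. $\square$

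### Theorem 3.1

Let
$$B_i(z)=\frac{z+r_i}{1+r_iz}.$$
Then $|B_i|=1$ on the unit circle, $B_i(1)=1$ and $B_i'(1)=\rho_i$. For $t=e^{-\lambda}$ we have $(1-B_i(t))/(1+B_i(t))=\rho_i\tanh(\lambda/2)$, so $B_i(t)=e^{-\beta_i(\lambda)}$. Therefore
$$e^{-\Lambda_k}=\inf_{0<t<1}t^{-k}\prod_iB_i(t).\tag{3}$$

*Lower bound.* Fix $\lambda>0$ and $t=e^{-\lambda}$. With $C_i=(1+r_it)(1+r_i/t)$, let
$$f_{i,1}(z)=\frac{(1+r_iz)^2}{C_i},\qquad f_{i,0}(z)=-\frac{r_i(1-z/t)(1-tz)}{C_i}.$$
Pairs of this form are known as complex geodesics of the $\ell_1$ ball [9], but we need only a direct calculation. For $z=e^{\mathrm i\theta}$,
$$C_i\big(|f_{i,1}|+|f_{i,0}|\big)=(1+r_i^2+2r_i\cos\theta)+r_i(t+1/t-2\cos\theta)=C_i.$$
Thus $\sum_v|f_v|=1$ on the unit circle. Also $f_{i,0}(t)=0$ and $f_{i,1}(t)=t/B_i(t)$.

Let $\phi(v)=L_{n-k,t}f_v$. By Lemma A.1, $\phi$ is a mass $M=t^n\exp\big(\sum_i\beta_i(\lambda)\big)$ at $v=(1,\dots,1)$, plus a remainder of $\ell_1$ norm at most $R=t^{n-k}$. If $M>R$, then $\phi$ is nonzero, and it is a witness by Lemma A.2(b). Equation (2) gives $\epsilon_k\ge(M-R)/(M+R)$, that is,
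$$H_k\ge\ln(M/R)=\sum_i\beta_i(\lambda)-k\lambda.$$
If $M\le R$, this inequality is trivial. Hence $H_k\ge\Lambda_k$.

For $k=0$, letting $\lambda\to\infty$ gives $\Lambda_0=\sum_i\delta_i$. The matching upper bound follows from (1), since $1\le g\le\exp(\sum_i\delta_i)$.

*Upper bound.* Let
$$B_v=\prod_{i:v_i=1}B_i,\qquad \nu_v=B_v'(1)=\sum_{i:v_i=1}\rho_i.$$
We need a lower bound on the early coefficients of $B_v$. Coefficients of powers of a single factor $B_i$ have been studied asymptotically [14]. Here we need an inequality for arbitrary products, which we obtain by integrating along a curve of constant phase.

**Lemma A.3** *If $m$ is an integer with $1\le m\le\nu_v$, then*
$$[z^m]B_v\ge\frac1{4\sqrt m}\inf_{0<s<1}\frac{B_v(s)}{s^m}.$$

*Proof.* Let $z=se^{\mathrm i\theta}$ with $0<s\le1$ and $0<\theta<\pi$. Then $B_i(z)$ is a positive multiple of
$$(1+r_i^2)\cos\theta+r_i(s+1/s)+\mathrm i(1-r_i^2)\sin\theta.$$
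Its argument $A_i(s,\theta)\in(0,\pi)$ therefore has a positive derivative in $s$ for $s<1$. For small $s$ it is $O(s\theta)$, uniformly in $\theta$. At $s=1$ it equals $2\arctan(\rho_i\tan(\theta/2))$, which exceeds $\rho_i\theta$ by strict concavity of $\arctan$.

Since $m\le\nu_v$, there is a unique $s(\theta)\in(0,1)$ such that
$$\sum_{i:v_i=1}A_i(s(\theta),\theta)=m\theta.$$
The function $s(\theta)$ is smooth, and it is bounded away from $0$ by the estimate $O(s\theta)$. On the curve $z(\theta)=s(\theta)e^{\mathrm i\theta}$, the function $W(z)=B_v(z)/z^m$ is real and positive.

Take the part of the curve with $\eta\le\theta\le\pi-\eta$ and its mirror image in the real axis. Join them by two short circular arcs centred at $0$. This gives a contour in the unit disc that winds once around $0$, and the arcs contribute $O(\eta)$ to $\oint W\,dz/z$. On the curve, $dz/z=ds/s+\mathrm i\,d\theta$. Taking real parts in Cauchy's formula and letting $\eta\to0$, we get
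$$[z^m]B_v=\frac1\pi\int_0^\pi W(z(\theta))\,d\theta.\tag{4}$$

To bound the integrand, we use
$$\ln B_i(z)=\ln r_i+\int_{r_i}^{1/r_i}\frac{z}{1+uz}\,du.$$
The imaginary part of this integral is $A_i(s,\theta)$. For $u>0$, direct calculation gives
$$\mathrm{Re}\frac z{1+uz}-\frac s{1+us}=-\frac{1-us}{1+us}\,\tan(\theta/2)\ \mathrm{Im}\frac z{1+uz}.$$
The last factor is positive, and $(1-us)/(1+us)\le1$. Integrating over $u$ yields
$$\ln|B_i(z)|\ge\ln B_i(s)-\tan(\theta/2)A_i(s,\theta).$$
Summing over the $i$ with $v_i=1$, we find that on the curve
$$W(z(\theta))\ge\frac{B_v(s(\theta))}{s(\theta)^m}\exp\big(-m\theta\tan(\theta/2)\big).$$
For $\theta\le1/\sqrt m$, the exponential is at least $1-.55\,m\theta^2$, whose integral over this range exceeds $.81/\sqrt m$. Since $.81/\pi>1/4$, the lemma follows from (4). $\square$

Now let $k\ge1$, and define
$$T(v)=\sum_{m\le k}(k+1-m)\,[z^m]B_v=\lim_{t\to1}\frac{L_{k+1,t}B_v}{2(1-t)}.$$
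By Lemma A.2(a) with $f_{i,0}=1$ and $f_{i,1}=B_i$, we have $T=p/g$ with $\deg p\le k$. The number $T(v)/(k+1)$ is a Fejér mean of $B_v$ at $z=1$, so $T(v)\le k+1$. For a lower bound there are two cases.

If $\nu_v<k$, Lemma A.1 gives $L_{k+1,t}B_v\ge B_v(t)-t^{k+1}$. In the limit, $T(v)\ge(k+1-\nu_v)/2\ge1/2$.

If $\nu_v\ge k$, every term of $T(v)$ is positive, by Lemma A.3 and $B_v(0)>0$. Since $0<B_i<1$ on $(0,1)$, Lemma A.3 and (3) show that the term with $m=k$ is at least $e^{-\Lambda_k}/(4\sqrt k)$.

In both cases $a\le T(v)\le b$, where $a=e^{-\Lambda_k}/(4\sqrt k)$ and $b=k+1$. Multiplying $p$ by $2/(a+b)$ gives $\epsilon_k\le(b-a)/(b+a)$, that is, $H_k\le\ln(b/a)$. $\square$

### Theorem 3.2

*Upper bound.* Fix $\lambda>0$. Let $t=e^{-\lambda}$ and $\omega_i=e^{-\gamma_i(\lambda)}$, so that $t<\omega_i<1$. Put
$$a_i=\frac{\omega_i+t}{1+\omega_it},\qquad b_i=\frac{\omega_i-t}{1-\omega_it},\qquad f_{i,0}(z)=\frac{a_i-z}{1-a_iz},\qquad f_{i,1}(z)=\frac{b_i+z}{1+b_iz}.$$
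Since $a_i,b_i\in(0,1)$, both functions are analytic on the closed disc and have modulus $1$ on the circle. Both take the value $\omega_i$ at $t$. Moreover,
$$\frac{f_{i,1}(0)}{f_{i,0}(0)}=\frac{b_i}{a_i}=\frac{\sinh\lambda-\sinh\gamma_i(\lambda)}{\sinh\lambda+\sinh\gamma_i(\lambda)}=\frac{1-\rho_i}{1+\rho_i}=r_i.$$
By Lemma A.2(a), $L_{k+1,t}f_v/\prod_i\omega_i$ has the form $p(v)/g(v)$ with $\deg p\le k$. By Lemma A.1, it differs from $1$ by at most
$$\frac{t^{k+1}}{\prod_i\omega_i}=\exp\Big(\sum_i\gamma_i(\lambda)-(k+1)\lambda\Big).$$
Optimizing over $\lambda$ gives $\epsilon_k\le e^{-\Gamma_k}$.

*The case $k=n-1$.* We have
$$\gamma_i'(\lambda)=\frac{\rho_i\cosh\lambda}{\sqrt{1+\rho_i^2\sinh^2\lambda}},$$
which increases from $\rho_i$ towards $1$. So $\lambda-\gamma_i(\lambda)$ increases to its limit $-\ln\rho_i$, and $e^{-\Gamma_{n-1}}=\prod_i\rho_i$. The witness $\phi(v)=(-1)^{n-\sum_iv_i}g(v)$ attains this value in (2).

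*Lower bound.* We use a variant of Gurvits's capacity inequality [8] in which the coefficients may have mixed signs.

**Lemma A.4** *Let $d\ge0$ be an integer and $t>0$. Let $F$ be a real polynomial with no non-real roots, which is positive on $[0,t]$ and satisfies $tF'(t)\ge dF(t)$. Then, with $0^0=1$,*
$$F^{(d)}(0)\ge(d/e)^d\inf_{0<z\le t}F(z)/z^d.$$

*Proof.* We use induction on $d$, the case $d=0$ being clear. Let $K(z)=zF'(z)/F(z)$. Let $t_1\le t$ be the first positive point at which $K=d$, and let $c=F(t_1)/t_1^d$.

Since all roots of $F$ are real, $F'/F=K(z)/z$ is nonincreasing on $[0,t]$. In particular, $F'>0$ on $[0,t_1]$. By Rolle's theorem, $F'$ has no non-real roots. Since $K'(t_1)\ge0$,
$$\frac{t_1F''(t_1)}{F'(t_1)}=K(t_1)-1+\frac{t_1K'(t_1)}{K(t_1)}\ge d-1.$$
So the induction hypothesis applies to $F'$, $d-1$ and $t_1$.

Let $0<z\le t_1$ and $\ell=K(z)\in(0,d]$. For $z\le u\le t_1$ we have $K(u)\le d$ and $K(u)\le\ell u/z$. Taking $u=t_1$ shows that $zd/\ell\le t_1$. Hence
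$$\ln\frac{F(z)}{cz^d}=\int_z^{t_1}\big(d-K(u)\big)\frac{du}u\ge\int_z^{zd/\ell}\Big(d-\frac{\ell u}z\Big)\frac{du}u=d\ln\frac d\ell-d+\ell.$$
It follows that
$$\frac{F'(z)}{z^{d-1}}=\frac{\ell F(z)}{z^d}\ge c\,(d/e)^d\,\frac{e^\ell}{\ell^{d-1}}\ge\frac{c\,(d/e)^d}{((d-1)/e)^{d-1}}.$$
The induction hypothesis now gives $F^{(d)}(0)\ge c\,(d/e)^d$. $\square$

Assume that $\nu\le k+1<n$, and let $d=n-k-1\ge1$. Choose $\lambda\ge0$ with $\sum_i\gamma_i'(\lambda)=k+1$. Let
$$t=e^{-\lambda},\qquad\sigma_i=\sqrt{1-\rho_i^2},\qquad c_i=\frac{te^{\gamma_i(\lambda)}-\rho_i}{\sigma_it}.$$
Since $\rho_ie^\lambda<e^{\gamma_i(\lambda)}\le e^\lambda$, we have $0<c_it\le(1-\rho_i)/\sigma_i$. Define
$$f_{i,1}(z)=\frac{(1+\sqrt{r_i}\,c_iz)^2}{(1+r_i)(1+c_i^2)},\qquad f_{i,0}(z)=-\frac{(\sqrt{r_i}-c_iz)^2}{(1+r_i)(1+c_i^2)}.$$

Again $|f_{i,0}|+|f_{i,1}|=1$ on the unit circle. So $\phi(v)=[z^d]f_v$ has $\|\phi\|_1\le1$ by Cauchy's formula, and it is zero or a witness by Lemma A.2(b). By (2),
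$$\epsilon_k\ge\sum_v\phi(v)=[z^d]F,$$
where $F=\prod_iF_i$ and
$$F_i(z)=f_{i,0}(z)+f_{i,1}(z)=\frac{\rho_i+2\sigma_ic_iz-\rho_ic_i^2z^2}{1+c_i^2}.$$
Each $F_i$ has one positive and one negative root. We check the remaining conditions of Lemma A.4.

First, $F_i(z)$ is the Rayleigh quotient of the vector $(1,c_i)$ for the matrix
$$\begin{pmatrix}\rho_i&\sigma_iz\\ \sigma_iz&-\rho_iz^2\end{pmatrix}.$$
For $z>0$ this matrix has trace $2z\sinh\gamma_i(-\ln z)$ and determinant $-z^2$. Its largest eigenvalue is therefore $z\exp\gamma_i(-\ln z)$. Our choice of $c_i$ makes $(1,c_i)$ a corresponding eigenvector at $z=t$. So $F_i$ lies below the largest eigenvalue and touches it at $t$, which gives
$$F_i(t)=te^{\gamma_i(\lambda)},\qquad \frac{tF_i'(t)}{F_i(t)}=1-\gamma_i'(\lambda).$$
Summing over $i$, we obtain $tF'(t)/F(t)=d$.

Second, put $u=c_iz$ and
$$G_i(u)=\frac{\rho_i+2\sigma_iu-\rho_iu^2}{1+u^2}=\cos(\arccos\rho_i-2\arctan u).$$
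This function increases from $\rho_i$ to $1$ on $0\le u\le(1-\rho_i)/\sigma_i$, a range that includes all $z\in[0,t]$. So $F_i$ is positive on $[0,t]$, and $zF_i'/F_i=1-\rho_i/G_i(u)$ is increasing there. Thus $zF'/F\le d$ on $[0,t]$, and
$$\inf_{0<z\le t}\frac{F(z)}{z^d}=\frac{F(t)}{t^d}=\exp\Big(\sum_i\gamma_i(\lambda)-(k+1)\lambda\Big)\ge e^{-\Gamma_k}.$$

Lemma A.4 and the bound $d!\le e\sqrt d\,(d/e)^d$ now give
$$\epsilon_k\ge\frac{e^{-\Gamma_k}}{e\sqrt d}\ge\frac{e^{-\Gamma_k}}{3\sqrt n}.\qquad\square$$

### Theorem 3.3

For $0\le\lambda\le1$,
$$\beta_i'(\lambda)=\frac{\rho_i}{1+(1-\rho_i^2)\sinh^2(\lambda/2)}\ge\rho_i(1-.3\lambda^2),$$
so $\beta_i(\lambda)\ge\rho_i(\lambda-.1\lambda^3)$. In the same range,
$$\gamma_i(\lambda)\le\rho_i\sinh\lambda\le\rho_i(\lambda+.2\lambda^3).$$
Take $\lambda=\sqrt\alpha$. If $k\le(1-\alpha)\nu$, then
$$\Lambda_k\ge\nu(\alpha\lambda-.1\lambda^3)=.9\,\alpha^{3/2}\nu.$$
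If $k+1\ge(1+\alpha)\nu$, then
$$\Gamma_k\ge\nu(\alpha\lambda-.2\lambda^3)=.8\,\alpha^{3/2}\nu.$$
The result follows from Theorems 3.1 and 3.2. $\square$
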